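# Pairwise metric consistency of secondary structures: conflict number at most 12

Claude

*Autonomous unpublished manuscript*

**Abstract.** Local methods propose more α-helices and β-sheets than one protein can contain, so a consistent subset has to be selected. Berman and Jeong required that no selected structure overlap another or create a shortcut across it. They proved that the resulting graph has conflict number at most 24, which gives a 24-approximation for the heaviest pairwise consistent set.

We lower the conflict number, and with it the approximation ratio, to 12. If the two strands of every sheet have equal length, both become 11. We also construct a family of such sheets with conflict number 11. Our bound on the conflict number is therefore optimal for equal strands, and within one of optimal in general.

## 1 Introduction

A prediction of the secondary structure of a protein can be assembled from candidate helices and sheets, each weighted by the confidence of a local predictor. Candidates may exclude one another because they need the same residue. They may also do so for a geometric reason: a structure is stiff, and the hydrogen bonds of another structure may pull its ends too close together.

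Berman and Jeong [3] formalized the second obstacle as *metric consistency*. Their main theorem bounds the *conflict number* of the graph of inconsistent pairs by 24. This parameter is also called the inductive independence number. A bound on it yields the same approximation ratio for maximum weight independent set, by the method of Berman and DasGupta [2]; see also Akcoglu et al. [1] and Ye and Borodin [4]. We know of no later improvement of the constant 24.

We prove the bound 12 in the same model. We prove 11 when no parallel sheet has strands of different lengths, and we show that 11 is attained.

From [3] we take the model, the plan of counting the neighbors of a smallest structure, and the notion of strangling. The proof in [3] first passes to a subfamily whose strands do not interleave, at the cost of a factor of 4. We treat interleaved strands directly. Each neighbor is assigned to a strand of the smallest structure or to one of four directions around it. We bound these classes separately, and then show that they cannot all be saturated at once.

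## 2 Secondary structures and their distances

Residues are integers. Consecutive residues are joined by edges of length 1, which form the *chain*. The interval $[b,e]$ has *length* $e-b$. A structure $w$ has one or two *segments*, whose union is its *shell*. It also has a *characteristic set* $\chi(w)$ and a set of hydrogen bonds, called simply *bonds*.

- An *α-helix* has one segment $[b,e]$ with $e\ge b+4$, and bonds $(j,j+4)$. Its characteristic set is the whole segment.
- A *β-sheet* has two disjoint segments $[b_0,e_0]$ and $[b_1,e_1]$ of even length, its *strands*. Its characteristic set contains every second residue of each strand, including the ends.
- An *anti-parallel* sheet has strands of equal length and bonds $(b_0+2k,e_1-2k)$.
- A *parallel* sheet has $e_0-b_0=e_1-b_1+c$ with $c\in\{0,2\}$, and bonds $(b_0+2k,b_1+2k)$ and $(b_0+2k+2,b_1+2k)$. We call it *uneven* if $c=2$.

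Bonds have length 2, except that the innermost bond of an anti-parallel sheet, its *zero bond*, has length 0.

A structure is *rigid* in a graph if the distances between the residues of its shell equal those computed from its own segments and bonds. Two structures *overlap* if their characteristic sets intersect. They *conflict* if they overlap, or if one is not rigid in the chain with the bonds of both. For a finite family $S$, let $G(S)$ be the graph of conflicts. This is the graph $G_1(S)$ of [3].

Let $d_w$ be the distance in the chain with the bonds of $w$. We assume that each $w$ is rigid in this graph, since otherwise it can never be selected. We say that $v$ *shortens* $w$ if $d_v(x,y)<d_w(x,y)$ for some $x,y$ in the shell of $w$. We use five elementary facts.

**(F1)** *Structures that do not overlap conflict exactly when one shortens the other.* Indeed, a path that violates the rigidity of $w$ and has the fewest edges has no inner vertex in the shell of $w$.

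**(F2)** *If segments of two consistent structures intersect, they are strands whose ends have different parities.* Hence in a consistent family no three segments share a residue, and so no three intersect pairwise.

**(F3)** Corresponding ends of the strands of a sheet $w$ are joined by *end bonds*. We call such ends *partners*. Give residues of the two strands *offsets* $i$ and $j$, measured from one end bond. Every bond has length at least $|i-j|$, and every pair $(2k,2k)$ is a bond. Thus $d_w\ge|i-j|$, distances along a strand are those of the chain, and a shortest path needs at most one bond.

If $y$ is an end with partner $x^*$, and $x$ is on the strand of $x^*$, it follows that
$$|x-x^*|\le d_w(x,y)\le |x-x^*|+2. \tag{1}$$
In a parallel sheet, $d_w(x,y)-|x-x^*|$ is constant for $|x-x^*|\ge2$: it is 0 if $y$ has two bonds, and 2 otherwise.

Ends of different strands that are not partners are *opposite*. Their distance is at least the length of either strand, with equality in an anti-parallel sheet.

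**(F4)** *A bond $(p,q)$ of length $\lambda$, with $p<q$, shortens an interval of length $n$ only if its midpoint is interior to the interval and $q-p<2n-\lambda$. For a zero bond these conditions suffice.*

Consider a parallel sheet whose longer strand has length $b$, and whose inner ends are $\ell$ apart on the chain. Then $\ell\ge b$, and each bond satisfies $q-p-\ell+2\ge b$. Hence $q-p\ge2b-2$, and the sheet shortens no interval of length at most $b$.

**(F5)** *If a bond $(p,q)$ of a sheet $v$ has one end on each strand of another sheet $w$, then they conflict, except possibly when $w$ is anti-parallel and $v$ is parallel with strands of length at most 2.*

To see this, let $p<q$ and assume there is no overlap. The bond shortens $w$ unless it has length 2 and $(p+1,q-1)$ is the zero bond of $w$. In that case, if $p,q$ are the inner ends of $v$, we have the exception. Otherwise we may assume that $p+1$ is on the strand of $v$ containing $p$, and then $d_w(p+1,q)=1<d_v(p+1,q)$.

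## 3 Conflict number

The conflict number of a graph is the least $C$ such that every nonempty induced subgraph has a node whose closed neighborhood contains no $C+1$ independent nodes. The following lemma is known [1–4].

**Lemma 1.** *Suppose that $n$ nodes are ordered so that no node, together with its later neighbors, contains $C+1$ independent nodes. Then a maximum weight independent set can be approximated within ratio $C$ using $O(n^2)$ adjacency tests and arithmetic operations.*

**Proof.** In the given order, let $y(v)$ be the weight of $v$ minus the sum of $y$ over its earlier neighbors, or 0 if this is negative. In reverse order, accept each $v$ that has $y(v)>0$ and no accepted neighbor. The accepted set weighs at least $\sum y$, and every independent set weighs at most $C\sum y$. □

We order structures by $|\chi|$, breaking ties in favor of anti-parallel sheets.

## 4 Neighbors of a smallest structure

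Fix a structure $u$ and an independent set $W$ of later neighbors of $u$. We call the elements of $W$ *members*. The lemmas of this section are proved in the Appendix.

**Lemma 2.** *If $u$ is a helix, then $|W|\le7$.*

Now let $u$ be a sheet with strands $A,A'$, the shorter of length $\sigma$. Put $K=\sigma$ if $u$ is anti-parallel, and $K=\sigma+2$ if it is parallel. Opposite ends of $u$ are at distance at most $K$. The order has three consequences:

- Every segment of a member has length at least $\sigma$.
- Every member has a segment at least as long as either strand of $u$.
- The strands of a member sheet of the other kind than $u$ have length at least $K$.

A *witness* for a member $w$ consists of $p,q$ in the shell of $u$ and $x,y$ in the shell of $w$ such that
$$|x-p|+|y-q|<|d_w(x,y)-d_u(p,q)|. \tag{2}$$
It is *long* if $d_w(x,y)>d_u(p,q)$, and *short* otherwise. By (F1), every member that does not overlap $u$ has a witness. If $p,q$ lie on one strand, the witness is short and $w$ shortens that strand. We then say that $w$ *strangles* it.

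For each member that has a witness with $p\in A$ and $q\in A'$, fix one that minimizes the left side of (2). We may take $x,y$ in the same order on the chain as $p,q$. Moving $x$ one step toward $p$, or $p$ toward $x$, preserves (2). Hence either $x=p$, or $x$ and $p$ are the facing ends of disjoint segments. The same holds for $y$ and $q$.

A member is *far* if its fixed witness has $x\ne p$ and $y\ne q$. It is called long or short according to this witness. Its *direction* records on which side of $A$ the residue $x$ lies, and on which side of $A'$ the residue $y$ lies. The interval between $A$ and $A'$ is the *loop*, and the direction in which both sides face the loop is *inward*. Let $f$ be the number of far members.

**Lemma 3.** *Each direction contains at most one far member, except that the inward direction may contain two. If it contains two and $u$ is parallel, then $f\le3$.*

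The remaining members are *near*. Let $m$ be their number. Let $M(A)$ consist of the near members whose shell meets $A$, and the near members that strangle $A$ without overlapping $u$. Every near member belongs to $M(A)\cup M(A')$.

We call $A$ *full* if four members of $M(A)$ meet it. A strand that meets $A$ and has the other parity is *soft*.

**Lemma 4.** *If $A$ has length $\sigma$, then $|M(A)|\le4$. If it has length $\sigma+2$, then $|M(A)|\le5$. When equality holds, $A$ is full, and none of the four members meeting it strangles it without overlapping $u$. If $|M(A)|=5$, some soft strand of $A$ has length $\sigma$.*

The next two lemmas show that these bounds cannot all be attained together.

**Lemma 5.** *If all four directions are occupied, then $m\le8$. If moreover $u$ is not uneven, then $m\le7$.*

**Lemma 6.** *If $u$ is anti-parallel and two far members are inward, then $m+f\le11$.*

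**Theorem 1.** *The conflict number of $G(S)$ is at most 12. It is at most 11 if $S$ has no uneven sheet.*

**Proof.** It suffices to bound $|W|$. Outside the cases of Lemmas 2 and 6, Lemma 3 leaves two possibilities. If $f\le3$, Lemma 4 gives $m\le9$, and $m\le8$ unless $u$ is uneven. Otherwise $f=4$, all directions are occupied, and Lemma 5 applies. □

**Corollary 1.** *Given $n$ weighted structures, a maximum weight pairwise metrically consistent set can be approximated within ratio 12 using $O(n^2)$ consistency tests and arithmetic operations. The ratio is 11 if there is no uneven sheet.*

## 5 A family with conflict number 11

**Theorem 2.** *There is a finite family of sheets, none of them uneven, whose conflict number is 11.*

**Proof.** Let $Z=[0,10^6]$. The *loop length* of a sheet is the difference of its inner ends. Call a sheet *basic* if it is anti-parallel, lies in $Z$, has strands of length 8, and has loop length $10^4$ or $10^5$. We give each basic sheet $u$ eleven pairwise consistent neighbors.

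Translate the chain so that $u$ has strands $[-8,0]$ and $[\ell,\ell+8]$. Use coordinates $s=-x$ for residues $x$ near the left strand, and $t=y-\ell$ for residues $y$ near the right one. Take the three sheets below, together with the sheets $\bar V,\bar P$ obtained by exchanging $s$ and $t$.

| sheet | kind | $s$-strand | $t$-strand | an end bond |
|---|---|---|---|---|
| $V$ | parallel | $[-124,-4]$ | $[9,129]$ | $(-4,9)$ |
| $P$ | anti-parallel | $[-193,7]$ | $[204,404]$ | $(-193,204)$ |
| $U$ | parallel | $[155,455]$ | $[155,455]$ | $(155,455)$ |

Each conflicts with $u$. The sheet $V$ joins the pair $(0,8)$ by a path of length $7<8$. The sheet $u$ joins $(7,204)$ with length $199<200$, and $(155,155)$ with length $296<300$.

Add six anti-parallel sheets. The sheets $C$ and $O$ have $s$-strands $[-2,6]$ and $[8,128]$, and $\bar C,\bar O$ have the same $t$-strands. These four overlap $u$. The sheets $Q_1,Q_2$ have the chain intervals $[\ell/4-1,3\ell/4+1]$ and $[\ell/4,3\ell/4+2]$ as strands. The zero bond of $u$ shortens both.

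Place the second strands of these six sheets as follows.

- If $\ell=10^5$, give $C,\bar C$ loop length $10^4$ and $O,\bar O$ loop length $2\cdot10^4$, with second strands inside the loop of $u$.
- If $\ell=10^4$, use loop lengths $10^5$ and $2\cdot10^5$ instead, on the side of $u$ where $Z$ has more room.
- Give $Q_1,Q_2$ loop lengths $10^7$ and $2\cdot10^7$.

Then $C,\bar C$ are basic, and the eleven characteristic sets are disjoint.

By (F4), none of the eleven sheets shortens a strand of another. This is clear for strands of length at most 300. To shorten a strand of $Q_i$, a bond needs its midpoint in that strand and $q-p+\lambda<\ell+4$. The first five sheets have $q-p+\lambda\ge\ell+5$, and the placement excludes the other six.

It remains to consider pairs of residues on different strands. In a sheet with strands of length $b$, the pair with offsets $(i,j)$ is at distance at most $\min(i+j,2b-i-j)+2$. Extend the offsets linearly beyond the strands. A bond at $(i,j)$ can then shorten such a pair only if $-2<i+j<2b+2$ and $|i-j|<2b+2$.

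The last six sheets are too far from each other, and from the first five, for this to happen. For the first five, the following table and its mirror image exclude it.

| sheet | its bonds satisfy | a bond shortening it must satisfy |
|---|---|---|
| $V$ | $s+t\le7$, $\ 13\le t-s\le253$ | $s+t<247$, $\ 11<t-s<255$ |
| $P$ | $t-s=397$ | $9<s+t<413$, $\ t-s>-5$ |
| $U$ | $s+t\ge608$ | $s+t>8$, $\ -302<t-s<302$ |

Let $S$ consist of all basic sheets and all the neighbors constructed for them. Every non-basic sheet of $S$ has a strand of length at least 120 inside $Z$, say with left end $z$. Take eleven basic sheets that are translates of one another and have the strands $[z+10k,z+10k+8]$, $0\le k\le10$. They all overlap this sheet, and they are pairwise consistent by the same two tests.

So every node of $G(S)$ has eleven independent neighbors. Theorem 1 gives equality. □

## 6 Conclusions and open problems

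The largest possible conflict number is exactly 11 without uneven sheets, and it is 11 or 12 with them. We have not decided between these two values. Our proof permits a twelfth neighbor only when the longer strand of an uneven sheet is strangled.

Theorem 2 limits what the conflict number can give, but other algorithms may have smaller ratios. Like the guarantee in [3], ours concerns pairwise consistency. It would be interesting to know the approximability of the problem in which every structure must stay rigid under all selected bonds at once.

# Appendix

## A Far members

### A.1 Barriers

Fix two origins on the chain and a ray from each, with coordinates $s$ and $t$. A structure $w$ is a *barrier* if its shell contains residues $x,y$, in the same order as the origins, whose coordinates satisfy $r,r'\ge1$ and $r+r'<d_w(x,y)$, and one of the following holds.

- **(B1)** The residues $x,y$ lie on different strands, and for some even $E\ge0$ all pairs $(r+i,r'+E-i)$, $i=0,2,\dots,E$, are bonds. These bonds form the *front*.
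- **(B2)** The rays run toward each other, and $x,y$ lie on one segment.

In (B1) we have $d_w(x,y)\le E+2$, so $E\ge2$ and $r,r'\le E$.

A front usually arises as follows. Let $y$ be an end of a strand $J$, with partner $x^*$, and let $x\in\chi(w)$ be on the other strand. If the rays lead from $y$ along $J$ and from $x$ toward $x^*$, then there is a front. Its $E$ is the smaller of $|x-x^*|$ and the length of $J$.

**Lemma 7.** *If two consistent structures are barriers for the same rays, both are of type (B2).*

**Proof.** Let them be $w_0,w_1$, with $w_0$ of type (B1). If both are of this type, assume $r_0+r_0'+E_0\le r_1+r_1'+E_1$. We claim that a front bond of $w_0$ has $s\ge r_1$ and $t\ge r_1'$.

If $r_0+E_0\le r_1$, the bond $(r_0+E_0,r_0')$ joins $x_1$ to $y_1$ by a path of length at most
$$(r_1-r_0-E_0)+2+(r_0'+r_1'-2)\le r_1+r_1'.$$
This is a conflict. Hence $r_0+E_0>r_1$, and likewise $r_0'+E_0>r_1'$.

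Take the first front bond with $s\ge r_1$. If it has $t<r_1'$, it has a predecessor, so $r_1\ge2$ and $s\le r_1+1$. It then gives a path of length at most $1+2+(r_1'-1)\le r_1+r_1'$, again a conflict. This proves the claim.

If $w_1$ is of type (B1), the bond has $s+t\le r_1+r_1'+E_1$. It therefore has one end on each strand of $w_1$. The two sheets are of the same kind, so (F5) gives a conflict.

If $w_1$ is of type (B2), both ends of the bond lie on one segment of $w_1$ and are more than $E_0\ge2$ apart. The bond overlaps a helix or shortens a strand. □

**Lemma 8.** *Let two sheets have strands of length at least $K$, running in the same pair of directions from end bonds $(x,y)$ and $(x',y')$. If $|x-x'|+|y-y'|\le2K-5$, they conflict.*

**Proof.** Name the sheets $v,w$ and order their strands so that the end bond of $v$ has offsets $(i,j)$ in $w$ with $i\ge|j|$. If $j<0$, move along $v$ in steps $(2,2)$ until $j\in\{0,1\}$. Now $i\ge j\ge0$ and $i+j\le2K-3$.

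Let $b$ be the length of the first strand of $w$. If $i\le b$, apply (F5). Otherwise the bond joins the opposite ends $(b,0)$ of $w$ by a path of length $i-b+2+j<b$. □

### A.2 Pinched segments

Let $\alpha$ be the right end of the left strand of $u$, and write $\delta(z)=d_u(\alpha,z)$. A segment $[g,g']$ is *pinched* if, for some $q$ on the right strand of $u$,
$$|g-\alpha|+\delta(q)+|q-g'|<g'-g.$$

**Lemma 9.** *Any two pinched segments intersect. If two members have pinched segments, no third member is an anti-parallel sheet whose strand length $b$ and left ends $x<y$ satisfy all of the following: $x>\alpha$, the residue $y$ is on or beyond the right strand of $u$, and $b>x-\alpha+\delta(y)$. The mirror statement also holds.*

**Proof.** Residues $z,z'$ on or beyond the right strand satisfy $|z-z'|\le\delta(z)+\delta(z')$. A pinched segment satisfies
$$2g<\alpha+q-\delta(q),\qquad 2g'>\alpha+q+\delta(q).$$
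Hence each pinched segment starts before any other ends.

Two pinched segments of different members are strands by (F2). We show that $[x,x+b]$ meets each of them, which contradicts (F2).

If $x+b<g$, the zero bond $(x+b,y)$ joins $g$ to $g'$ with length at most
$$g-x-b+\delta(y)+\delta(q)+|q-g'|<g'-g.$$
This is a conflict. If $x>g'$, then $y>x+b$ gives
$$2g'<2x<\alpha+y-\delta(y)\le\alpha+q+\delta(q),$$
a contradiction. □

### A.3 Proof of Lemma 3

Fix a direction. It determines the ends $p,q$ and a ray from each. Write $r=|x-p|$ and $r'=|y-q|$.

Every long member is a barrier for these rays. By Lemma 7, if there are two, both are inward and of type (B2). Their segments are pinched, in both orientations of the chain. By Lemma 9 and (F2) there is no third.

A long member of direction (right, right) is a sheet of the form forbidden by Lemma 9. Together with the mirror statement, this gives:

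$(*)$ *If two long members are inward, no long member has direction (left, left) or (right, right).*

A short member $w$ has $d_w(p,q)<d_u(p,q)$, so it shortens every long member of its direction. It also satisfies $r+r'+d_w(x,y)<d_u(p,q)$. Thus $p,q$ are opposite ends, and
$$r+r'+d_w(x,y)\le K-1. \tag{3}$$

If $x,y$ lie on one segment, then $w$ is a helix in the loop. By (3), $r,r'<\sigma$, so *no other segment of a member fits in the loop*. In particular, there is no second short inward member.

Otherwise (3) gives $d_w(x,y)<\sigma$, so $x,y$ are partners. Then $w$ is a sheet of the other kind than $u$. The end bonds of two such members are at distance at most $2(K-1)-4$, so Lemma 8 excludes a second one.

Finally, if $u$ is parallel, the two directions in $(*)$ contain no short member. Two inward members then force $f\le3$. □

### A.4 α-helices: proof of Lemma 2

Let $u$ have segment $[0,h]$. All segments of members have length at least $h-2$. A member that meets $[0,h]$ has one of $0,1,h-1,h$ in its characteristic set, so there are at most four such members.

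Every other member has a witness with $p=0$, $q=h$, $x<0$ and $y>h$, where $x,y$ are ends of different strands facing $u$. At most one has a long witness, by Lemma 7. A short witness has $-x<h$, so the strand of $x$ contains $-(h-1)$. By (F2), at most two members have this property. □

## B Near members: proof of Lemma 4

Let $A=[0,a]$. Segments of members have length at least $a-2$. Each one that meets $A$ therefore contributes one of $0,1,a-1,a$ to a characteristic set. So at most four segments meet $A$.

It remains to treat the members that strangle $A$ without overlapping $u$. By (F4), such a member is anti-parallel. Its strands have length at least $a$, and its zero bond $(p,q)$ satisfies
$$|p|+|q-a|\le a-1,\qquad p\ne0,\qquad q\ne a. \tag{4}$$

*There is at most one such member.* Suppose that $w_0,w_1$ are two, with $q_0-p_0\ge q_1-p_1$. Put $i=p_1-p_0$ and $j=q_0-q_1$. Then $i+j\ge0$ and $|i|+|j|\le2a-2$. By symmetry let $i\ge j$, and let $b$ be the strand length of $w_1$.

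If $j\ge0$ and $i\le b$, apply (F5). Otherwise one of three cases holds.

- If $i+j>0$, the zero bond of $w_0$ joins opposite ends of $w_1$ with length $|b-i|+|j|<b$.
- If $i=-j\le a-2$, take the next bond of $w_0$, with offsets $(i+2,2-i)$. Either (F5) applies, or it joins opposite ends of $w_1$ with length $b-2$.
- If $i=-j=a-1$, the midpoints of the zero bonds are $1/2$ and $a-1/2$. Then (4) gives $p_1\ge1$, and $w_0$ shortens the left strand of $w_1$ by (F4).

Each case is a conflict.

Now let $w$ be the unique such member. Every other segment that meets $A$ either meets a strand of $w$ or lies in the gap between $p$ and $q$.

At most one of them meets the left strand of $w$. If two did, they would have the same parity, and the right one would start in $[2,p-1]$ and end at $a$ or later. Then $p\ge3$ and $q-p\le2a-7<2\sigma$, so $w$ would shorten it. Likewise, at most one meets the right strand.

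Suppose a helix in the gap meets $A$. It contains an end of $A$, so no segment reaches from $A$ to the strand of $w$ on that side. It also leaves no room for another segment in the gap. Hence $|M(A)|\le3$.

By (F4), a strand in the gap has length at most $(q-p)/2<a$. If $a=\sigma$ there is no such strand, so $|M(A)|\le3$.

If $a=\sigma+2$, we have $|M(A)|\le4+1$. Equality requires four other members meeting $A$, at least two of them by strands in the gap. These strands have length $\sigma$. Two of the same parity would force $q-p\ge2\sigma+4=2a$, so one is soft. □

## C Full strands

### C.1 Types of soft members

Choose two coordinates along the chain so that $A=[0,a]$, $A'=[0,\sigma]$, and the end bonds of $u$ are $(0,0)$ and $(a,\sigma)$.

Write $U,V,V'$ for far members of directions $(+,+)$, $(-,+)$, $(+,-)$, when they exist. The member $U$ is always long. For a far member we now write $\rho,\rho'$ in place of $r,r'$. *Reflection* reverses both coordinates.

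Suppose $A$ is full. Each of the four segments meeting it accounts for exactly one of $0,1,a-1,a$. Thus $a\ge4$, and they are two strands of each parity. The *lower* soft strand ends at some $l$ and the *upper* one starts at some $h$, where $1\le l\le h-2\le a-3$. Their owners are the lower and upper *soft members*.

Assume equality in Lemma 4 for $A$, and let $w\notin M(A')$ be a soft member with soft strand $B$. It neither overlaps $u$ nor strangles a strand. So its fixed witness has $x=p\in A\cap B$, and $y$ is the end of a segment $J$ facing $A'$. We say that $w$ *points up* if $y=\sigma+r$, and *points down* if $y=-r$, where $r\ge1$. If $J\ne B$, let $x^*$ be the partner of $y$.

For the rest of this subsection, assume that $A'$ is also full and that $w$ points up. The four strands meeting $A'$ occupy the three residues on either side of it. Every other segment therefore has distance at least 4 from $A'$. In particular $r,\rho'\ge4$, so $|r-\rho'|\le r+\rho'-8$.

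Call a segment *close* if it lies above $A'$, at distance at most $\sigma+4$. All close segments contain $2\sigma+4$, so **at most two segments are close**.

The member $w$ has at least one of four types.

- **I.** $J\ne B$, $x^*=l$, and $|x^*|+r\le a+1$.
- **II.** $J\ne B$, $x^*$ is the lower end of $B$, and $|x^*|+r\le a+1$.
- **III.** $B$ is lower, either $J=B$ or $x^*<0$, and $d_w(l,y)>r+a-l$.
- **IV.** $B$ is upper, either $J=B$ or $x^*>a$, and $d_w(a-1,y)\ge r$.

To see this, first let the witness be short. Then $J\ne B$, and (1) gives $r+|p-x^*|\le a-p+1$. This is type I or II.

A long witness has $r+a-p<d_w(p,y)$. If $x^*\in A$, then (1) forces $x^*\le p$ and $x^*+r\le a+1$, again type I or II. Otherwise, if $B$ is lower, the triangle inequality gives type III. If $B$ is upper, then either $J=B$ or (1) gives $x^*-a\ge r-1$. Both yield type IV.

In types I and II the segment $J$ is close. By (3), a short $V$ also has a close segment.

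**(a)** *In type IV there is no $U$, unless $J=B$ and $U$ is of type (B2).*

Take the origins $(a-2,\sigma+3)$ and the rays $(+,+)$. Then $U$ is a barrier, and so is $w$, with the residues $a-1$ and $y$. Apply Lemma 7.

**(b)** *In types I and II, $V$ is not long. The same holds in type III, unless $J=B$ and $V$ is of type (B2).*

The witness residues of a long $V$ are at distance more than $\rho+\rho'+a$. In types I and II, the bond $(x^*,y)$ joins them with length at most
$$\rho+|x^*|+2+|r-\rho'|\le\rho+\rho'+a-5.$$
In type III, both members are barriers for the origins $(l+1,\sigma)$ and the rays $(-,+)$.

**(c)** *In type I, $V$ is not a short sheet.*

The end bonds $(l,y)$ and $(-\rho,\sigma+\rho')$ would be at distance at most $(a+1)+(K-1)-8\le2K-8$. Apply Lemma 8.

**(d)** *In type II, every far member of direction $(+,+)$ has a close segment.*

Otherwise $\rho'\ge\sigma+5\ge a+3$. In coordinates with origins $(a,\sigma)$, we find a bond $(s,t)$ of $w$ with
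$$s\le1,\qquad s+t\ge2,\qquad t-s\le2a+3.$$
If $B$ is upper, take $(1,r+a+1-h)$. If $B$ is lower, take the end bond $(l-a,r+b')$, where the length $b'$ of $J$ satisfies $\sigma\le b'\le l-x^*+2$. This bond gives a path of length $\rho-s+2+|\rho'-t|\le\rho+\rho'$, a conflict.

**(e)** *In type III with $a=\sigma$, a short sheet $V$ satisfies $a+\rho'-\rho\le2l+1$.*

Suppose instead that $\rho-\rho'\le a-2l-2$. If $\rho'\le r$, the end bond of $V$ joins $l$ to $y$ with length
$$l+\rho+2+r-\rho'\le r+a-l,$$
a conflict. If $\rho'>r$, then (3) gives $\rho'\le\sigma$ and $\rho<a-l$. So this bond has one end in $B$ and the other in $J$. If $J\ne B$, apply (F5). If $J=B$, the bond shortens $B$.

### C.2 Proof of Lemma 5

Suppose the bound fails. Then equality holds in Lemma 4 for both strands, and $M(A)\cap M(A')=\emptyset$.

No far member is a short helix. Otherwise $u$ is parallel, and the member $z$ of direction (right, right) is long. Its left witness residue $x$ is not beyond the right strand of $u$, since then $d_z(x,y)\le y-x$ would be less than the distance from $y$ to that strand. The segment of $x$ cannot meet that full strand. So it lies in the loop, contrary to A.3.

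It follows from (b), (c) and (d) that no soft member has type I or II, before or after reflection. Indeed, type II would give three close segments, belonging to $w$, $V$ and $U$.

Suppose $u$ is uneven. Take the soft strand $B$ of length $\sigma$ from Lemma 4, and reflect so that its owner points up. By (F4), $u$ does not shorten $B$, so $J\ne B$. Now (a) excludes type IV. Type III gives $r+a-l<\sigma+2=a$, so $|x^*|+r=\sigma-l+r<\sigma$. This is type II, a contradiction.

Now let $a=\sigma$. We first exclude the exceptions in (a) and (b). Suppose one occurs on $A$, and orient the chain so that $A$ is the right strand. Then $B$ and the segment of an inward far member are both pinched.

If $u$ is parallel, the member of direction (right, right) contradicts Lemma 9. If $u$ is anti-parallel, choose coordinates with the loop on the upper side. The other soft member of $A$ is then lower and has $J\ne B$. It cannot point down, by (a) after reflection. So it has type III, and it is a sheet forbidden by Lemma 9.

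Hence on each strand the lower soft member points up and has type III, and the upper one does so after reflection. By (b), $V$ and $V'$ are short sheets. Let $\mu,\mu'$ be the sums of the two coordinates of their witness end bonds. Applying (e) to both soft members of $A$ gives
$$\mu\le2l+1<2h-1\le\mu'.$$
Exchanging $A$ and $A'$ exchanges $V$ and $V'$ and preserves coordinate sums. So also $\mu'<\mu$, a contradiction. □

### C.3 Proof of Lemma 6

Here $a=\sigma=K$. Put the zero bond of $u$ at $(0,0)$. By $(*)$, the members $V,V'$ are short parallel sheets when they exist, so they satisfy $\rho+\rho'\le a-3$.

Suppose $m+f\ge12$. Then either $f=5$ and $m\ge7$, or $f=4$ and $m=8$.

**Upper soft members.** Let $|M(A)|=4$, and suppose that the upper soft member $w$ is not in $M(A')$. We do not assume that $A'$ is full. We claim that one of the following holds.

1. $V'$ is absent.
2. $w$ points up, its zero bond is $(h,a+r)$ with $h+r\le a+1$, and $U$ or $V$ is absent.
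3. $U$ is absent, and $w$ is a barrier for the origins $(a-2,a-2)$ and the rays $(+,+)$.

Write $B=[h,h+b]$. We have $J\ne B$ and $p\ge h\ge3$. The distances in $u$ from $p$ to the lower and upper ends of $A'$ are $p$ and $a-p+2$.

*Case: $w$ points down and $x^*=h$.* Then (2) gives $r<h$. The end bond of $V'$ would be at distance
$$(a-h+\rho)+|r-\rho'|\le(a-1)+(a-3)-2$$
from $(h,-r)$. Lemma 8 gives alternative 1.

*Case: $w$ points down and $x^*=h+b$.* A short witness gives $r+h+b-p<p$. A long one gives $r+p<b+p-h$. Either way $r+h<b$, which Lemma 9 forbids.

*Case: $w$ points up and $x^*=h$.* Then (1) and (2) give $h+r\le a+1$. Suppose that $U$ and $V$ both exist. Both $J$ and a strand of $V$ contain the residue $2a+1$ above $A'$, so $U$ has $\rho'\ge a+2$. Relative to $(a,a)$, the sheet $w$ has the bond $(1,t)$ with $t=r+a+1-h\le2a-4$. It shortens $U$, because $\rho+1+|\rho'-t|\le\rho+\rho'$. This proves alternative 2.

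*Case: $w$ points up and $x^*=h+b$.* Then $w$ is parallel and the witness is long: $r+a-p+2<d_w(p,y)$. By (F3), $r+3<d_w(a-1,y)$. So $w$ is a barrier for the origins $(a-2,a-2)$, and also for $(a-2,a)$. The member $U$ would be a barrier for the latter, since its witness distance exceeds $\rho+\rho'+2$. Lemma 7 gives alternative 3.

**Lower soft members.** Let $|M(A)|=|M(A')|=4$. A lower soft member of $A$ that is not in $M(A')$ points up. Otherwise it has type II or IV after reflection. Type II and the two inward members give three close segments, by (d). Type IV with $J\ne B$ contradicts (a). Type IV with $J=B$ gives three pinched segments, contrary to Lemma 9 and (F2).

**The case $f=5$.** Some strand has $|M|=4$, and none of the three alternatives can hold. So its upper soft member belongs to both $M(A)$ and $M(A')$. Since $m\ge7$, both sets have four elements and share exactly one member $X$. Applying the claim to the other strand shows that $X$ owns both upper soft strands.

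Let these start at $h\in A$ and $h'\in A'$, with $h\le h'$ by symmetry. The lower soft member $w$ of $A$ points up. By (c) and (d) it has type III, so
$$d_w(l,a+r)>r+a-l,\qquad r\ge4. \tag{5}$$

If $X$ is anti-parallel, its zero bond $(h,h')$ gives a path of length $h-l+a+r-h'\le r+a-l$. By (5), this is a conflict.

If $X$ is parallel, let $N$ be $h+h'$ plus the length of its shorter strand. All odd pairs $(s,t)$ with $s\ge h$, $t\ge h'$ and $s+t=N$ are bonds of $X$.

- If $N\le2a+4$, the bond $(N-a-3,a+3)$ gives a path of length $N-a-4-l+r\le r+a-l$. By (5), this is a conflict.
- If $N\ge2a+6$, the residues $(a+1,a+1)$ make $X$ a barrier for the origins $(a,a)$, with $E\ge4$. Then $X$ conflicts with $U$ by Lemma 7.

**The case $f=4$.** Now $M(A)$ and $M(A')$ are disjoint sets of size four, and exactly one of $U,V,V'$ is absent.

Suppose the upper soft member of $A$ satisfies alternative 2, so that it has type II. Let $w_1$ be the lower soft member, with $y_1=a+r_1$.

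If $w_1$ has type II or III, it is anti-parallel, and its strand length $b$ satisfies $r_1+a-l\le b+1$. The zero bond $(h,a+r)$ then joins its opposite ends $l,y_1$ with length
$$h-l+|r-r_1|\le a+1-l+r_1-8<b,$$
a conflict. So $w_1$ has type I. Then $V$ is absent by (c). The two soft members have close segments, so $U$ is absent by (d). This contradicts $f=4$.

Thus alternative 2 holds on neither strand. Alternative 1 removes $V'$ when it holds on $A$, and $V$ when it holds on $A'$. Alternative 3 removes $U$. Since only one of these members is absent, both upper soft members satisfy alternative 3. They are then two barriers of type (B1) for the same rays, contrary to Lemma 7. □
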